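\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title[The Moran process in a large Gaussian game]{The Moran process with many strategies and independent Gaussian payoffs: A sharp threshold for the replicator limit and collapse of diversity in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Moran process with $N$ agents, $M\to\infty$ strategies in equal initial proportions, independent standard Gaussian payoffs, and selection intensity $N^{-1+\e}\le w\le N^{-\e}$. On the time scale on which selection acts, we show that the process is governed by a nonlocal Liouville equation, whose solution blows up in finite time. Before that time, the replicator dynamics approximates the process if and only if $Nw/M^{3/2}\to\infty$. If instead $Nw=O(M^{3/2})$, the blow-up is a mass extinction: the number of surviving strategies is of order $(Nw)^{2/3}$ before it, and of smaller order from then on. For the replicator dynamics itself, the Simpson diversity at time $t\sqrt M$ is asymptotic to $M(1-t^2/2)^2$ for $t<\sqrt2$.
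\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many populations of interest in biology and ecology contain a very large number of competing types. Evolutionary game theory describes their interactions by a payoff matrix $A=(a_{ij})\in\R^{M\times M}$, which for large $M$ is customarily taken to be random. The basic model for the proportions $\lambda=(\lambda_1,\dots,\lambda_M)$ of the strategies is the replicator dynamics \cite{HofSig}
\begin{equation}\label{eq:rep}
\dot\lambda_i=\lambda_i\big((A\lambda)_i-\lambda\cdot A\lambda\big)=:b_i(\lambda)\,,\qquad i=1,\dots,M\,.
\end{equation}

Its counterpart for $N$ individual agents is the Moran process. At each step one agent is selected with probability proportional to its fitness $1-w+w\pi$, where $\pi$ is its expected payoff, and its offspring replaces a uniformly chosen agent. Morandotti and Orlando \cite{MorOrl} derived \eqref{eq:rep} from this process for a fixed game, when $w$ is a power of $N$ such that $w\to0$ and $Nw\to\infty$. Their theorem leaves open how many agents are needed when there are many strategies, and what replaces \eqref{eq:rep} when there are too few. The aim of this paper is to answer both questions for a typical game.

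We take the $a_{ij}$ to be independent standard Gaussian variables, start from $\lambda_i=1/M$, and assume that $M\to\infty$ and $N^{-1+\e}\le w\le N^{-\e}$ for some $\e>0$. This covers the scalings of $w$ in \cite{MorOrl}, and allows every agent to have its own strategy. When $n$ strategies are present in comparable proportions, selection acts in $\sqrt n/w$ generations and genetic drift in $N/n$ generations, a generation being $N$ steps. We therefore measure time in units of $\sqrt n/w$ generations, where, after passing to a subsequence,
\begin{equation}\label{eq:scaling}
n:=\min\{M,(Nw)^{2/3}\}\,,\qquad \frac nM\to\theta\,,\qquad \frac{n^{3/2}}{Nw}\to\kappa\,.
\end{equation}
Note that $\max\{\theta,\kappa\}=1$. The limit is described by the equation
\begin{equation}\label{eq:limit}
C(t,s)=\theta\exp\Big(\int_0^t\!\!\int_0^sC\Big)+2\kappa\int_0^{t\wedge s}\exp\Big(\int_v^t\!\!\int_v^sC\Big)\d v\,,
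\end{equation}
whose solution blows up at a finite time $T_*$. For $\kappa=0$, it is Liouville's equation $\partial_t\partial_s\log C=C$.

Under these assumptions, our results are the following.
\begin{itemize}
\item \emph{The limit.} For $t,s<T_*$ we have $n\,\lambda(t)\cdot\lambda(s)\to C(t,s)$, and the distribution of abundances has an explicit limit (Theorem~\ref{thm:main}). Thus the Simpson diversity $1/\sum_i\lambda_i^2$ is asymptotic to $n/C(t,t)$.
\item \emph{The threshold.} On every interval $[0,T]$ with $0<T<T_*$, the Moran process is $\ell^1$-close to the replicator dynamics if and only if $Nw/M^{3/2}\to\infty$ (Theorem~\ref{thm:threshold}).
\item \emph{Mass extinction.} If $\kappa>0$, the number of surviving strategies, divided by $n$, has a limit that is positive for $0<t<T_*$ and zero for $t\ge T_*$ (Theorem~\ref{thm:extinction}). Without selection, the corresponding limit is positive at all times.
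\item \emph{Collapse of the replicator dynamics.} At time $t\sqrt M$, the solution of \eqref{eq:rep} has Simpson diversity asymptotic to $M(1-t^2/2)^2$ if $t<\sqrt2$. It is concentrated on $o(M)$ strategies for each fixed $t\ge\sqrt2$ (Theorem~\ref{thm:replicator}).
\end{itemize}
For instance, if all agents start with different strategies, the mass extinction occurs after $(T_*+o(1))(N/w^2)^{1/3}$ generations, with a constant $T_*\in[1,1.9]$.

Limits of the Moran process for a fixed game were studied in \cite{TraClaHau,ChaSou,MorOrl}. The recent work \cite{ADMOS} admits infinitely many strategies, with a fixed continuous payoff on a compact space, and there the condition for a replicator limit is still $Nw\to\infty$. Growing matrices with independent entries are outside that setting, and our time scale is longer by the factor $\sqrt n$.

Large random games have mostly been studied by the formal dynamical mean-field theory of statistical physics \cite{OppDie,Gal}, with emphasis on stationary states in the presence of self-regulation. For $\kappa=0$, equation \eqref{eq:limit} is what this formalism gives for independent couplings without self-regulation. Arnoulx de Pirey and Bunin \cite{ArnBun} obtained an equation of the same type for a model with bounded abundances, where it has no blow-up. Park, Rogers, and Baron \cite{ParRogBar} applied the formalism to an individual-based Lotka--Volterra model with $S$ species and system size $V$. Their noise parameter $\sqrt S/V$ corresponds to our $\kappa$. Rigorous mean-field limits for dynamics with random couplings, such as \cite{BenGui,CelCheMon}, rely on confinement or on Lipschitz nonlinearities. Neither is available here, since an abundance is the exponential of an accumulated payoff.

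Let us outline the proof. As in \cite{MorOrl}, we show that a macroscopic observable solves the limit equation approximately. The difficulty is that one exceptional strategy could take over the population, so that all $M$ payoffs must be controlled individually. We first prove that, as long as this has not happened, the trajectory stays extremely close to a subspace of small dimension (Proposition~\ref{prop:rank}). The process therefore learns little about $A$, and we obtain \eqref{eq:limit} with a polynomially small error (Proposition~\ref{prop:overlap}). This precision in turn gives Gaussian tails for each payoff and excludes exceptional strategies (Proposition~\ref{prop:nostop}). When genetic drift is very weak, the last step uses a second, noisier population playing the same game.

We borrow the technique of Gaussian conditioning from \cite{Bol,BayMon}, and a determinant argument from the theory of greedy approximation \cite{DevPetWoj}. The formula for the abundances is modeled on Kendall's formula for time-dependent branching \cite{Ken}. The uniform law of large numbers in Section~\ref{sec:replicator} is of the kind used in \cite{PlaVer}. We do not treat non-Gaussian or correlated payoffs, and for $\kappa=0$ our statement beyond $T_*$ concerns only the replicator dynamics.

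\section{Notation and basic definitions}

\subsubsection*{Asymptotics}
All parameters depend on an index $k\to\infty$, which is mostly omitted. Probabilities refer jointly to the matrix and to the dynamics, and limits of random variables are in probability. We write w.h.p.\ for ``with probability tending to one''. Inequalities are meant for large $k$. The letter $K$ denotes positive constants independent of $k$, which may change from line to line.

\subsubsection*{Vectors and Gaussian variables}
We write $|x|$ for the Euclidean norm, $x\circ y$ for the entrywise product, and $a_i$ for the $i$-th row of $A$. A standard Gaussian vector $g\in\R^d$ satisfies $\P(|g|>\sqrt d+s)\le e^{-s^2/2}$. W.h.p., $\|A\|_{\rm op}\le3\sqrt M$ and $\max|a_{ij}|\le3\sqrt{\log M}$. See \cite{Ver} for these facts and for Hoeffding's inequality.

\subsubsection*{Martingales}
Let $m$ be a martingale starting at $0$, with jumps of size at most $\alpha$ and predictable quadratic variation at most $\beta$. If $m$ is real, Freedman's inequality \cite[Lemma~2.1]{vdG} reads
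\begin{equation}\label{eq:freedman}
\P(\sup|m|\ge x)\le2\exp\Big(-\frac{x^2}{2(\beta+\alpha x)}\Big)\,.
\end{equation}
If $m$ has values in a Euclidean space, then $\E\sup|m|^4\le K(\beta+\alpha^2)^2$ with an absolute constant $K$ (the Burkholder--Rosenthal inequality).

\section{The discrete stochastic process}\label{sec:process}

\subsubsection*{Payoffs and transitions}
The $a_{ij}$ are independent standard Gaussian variables. In the state $\lambda$, an agent with strategy $i$ has payoff and fitness
\[
\pi_i=\frac N{N-1}(A\lambda)_i-\frac{a_{ii}}{N-1}\,,\qquad f_i=1-w+w\pi_i\,.
\]
In one step, an agent with strategy $j$ is replaced by one with strategy $i$ with probability $\lambda_if_i\lambda_j/\sum_l\lambda_lf_l$. This is the process of \cite{MorOrl}.

\subsubsection*{Scaling}
Besides \eqref{eq:scaling}, we assume that, for a fixed $\e>0$,
\begin{equation}\label{eq:assumptions}
M\to\infty\,,\qquad M\text{ divides }N\,,\qquad\lambda_i(0)=\frac1M\,,\qquad N^{-1+\e}\le w\le N^{-\e}\,.
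\end{equation}
Then w.h.p.\ all fitnesses are positive in all states; otherwise the process is defined arbitrarily. Moreover,
\begin{equation}\label{eq:nM}
n\to\infty\,,\qquad n\le M\le n^K\,,\qquad\vartheta:=n/M\to\theta\,.
\end{equation}
We let $\lambda^k(t)$ be the state after $\lfloor tN\sqrt n/w\rfloor$ steps, and $S^k(t)$ the number of its nonzero entries. We let $\mu^k$ be the solution of $\dot\mu=\sqrt n\,b(\mu)$ with the same initial state.

\subsubsection*{Eulerian specification}
To a state $\lambda$ we associate
\[
Z:=n\lambda\,,\qquad X:=\sqrt n\,\lambda\,,\qquad h:=AX\,.
\]
We describe the distribution of the abundances $Z_i$ by its Laplace exponent
\[
\Psi[\lambda](z):=\frac1n\sum_i\big(1-e^{-zZ_i}\big)\,,\qquad z>0\,.
\]
For two states we have
\begin{equation}\label{eq:PsiLip}
|\Psi[\lambda](z)-\Psi[\lambda'](z)|\le\min\big\{z\|\lambda-\lambda'\|_1\,,\ z^2(|X|+|X'|)\,|X-X'|\big\}\,.
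\end{equation}
The second bound holds because $\sum_iZ_i=n$ and the derivative of $x\mapsto zx-1+e^{-zx}$ lies in $[0,z^2x]$.

\subsubsection*{Populations in continuous time}
Let $n$ and $M$ satisfy \eqref{eq:nM}. A \emph{population} has a size $N$, divisible by $M$, and a rate $R\in[\sqrt n,N/n]$. Its \emph{noise level} is $\nu:=nR/N\le1$. It starts from the uniform state and is driven by a predictable \emph{field} $\phi(t)\in\R^M$: the event ``$i$ replaces $j$'' occurs at rate
\[
N\lambda_i\lambda_j(R+[\phi_i])\,,
\]
where $[\,\cdot\,]$ is truncation to $[-R/2,R/2]$. Left limits are understood in fields and rates. Unless stated otherwise, the field is $h=AX$ and the law is denoted by $\P$.

We shall consider one population, or two populations $p=1,2$ that share $A$ and, under $\P$, are independent given $A$. The \emph{history} is the record of their events. The $\sigma$-algebra $\F_t$ is generated by $A$ and the history up to time $t$.

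While the truncation is inactive, setting $\bar\phi:=\lambda\cdot\phi$, we have
\begin{equation}\label{eq:SDE}
\mathrm dX=(X\circ\phi-\bar\phi X)\d t+\mathrm dm\,.
\end{equation}
The martingale $m$ has jumps of size at most $\sqrt{2n}/N\le\sqrt{2\nu}/n$, and $\mathrm d\langle m\rangle\le3\nu\d t$. The per capita birth and death rates of strategy $i$ are
\begin{equation}\label{eq:rates}
\beta_i^+=(R+\phi_i)(1-\lambda_i)\,,\qquad\beta_i^-=\sum_{j\ne i}\lambda_j(R+\phi_j)\,,\qquad\beta_i^+-\beta_i^-=\phi_i-\bar\phi\,.
\end{equation}
Hence, with $\Gamma_i(t):=\int_0^t(\phi_i-\bar\phi)$, the process $W_i:=Z_ie^{-\Gamma_i}$ is a martingale, and
\begin{equation}\label{eq:W}
W_i(0)=\vartheta\,,\qquad\mathrm d\langle W_i\rangle=\frac{\beta_i^++\beta_i^-}R\,\nu W_ie^{-\Gamma_i}\d t\,.
\end{equation}
Its jumps have size $ne^{-\Gamma_i}/N$.

\subsubsection*{Changing the field}
The next two lemmas allow us to replace $h$ by a field that uses little information about $A$.

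\begin{lemma}\label{lem:change}
Let $\P'$ and $\P''$ be the laws corresponding to fields $\phi'$ and $\phi''$, and set
\[
J(t):=\sum_p\frac1{\nu_p}\int_0^t\sum_iZ_i^p\,(\phi_i'^{\,p}-\phi_i''^{\,p})^2\d v\,.
\]
Let $\tau$ be a bounded stopping time, and let $E\in\F_\tau$ be an event on which $J(\tau)\le J_0$. Then $\P'(E)\le e^{J_0}\,\P''(E)^{1/2}$.
\end{lemma}
\begin{proof}
Let $\iota'$ and $\iota''$ be the rates of an event under the two laws. The likelihood ratio on $\F_\tau$ is $D=\prod(\iota'/\iota'')\exp(-\int_0^\tau\sum(\iota'-\iota''))$, where the product is over the events that occurred and the sum is over all possible events \cite{Bre}. Therefore $D^2\exp(-\int_0^\tau\sum(\iota'-\iota'')^2/\iota'')$ is the likelihood ratio of the rates $(\iota')^2/\iota''$, and has $\P''$-mean one. The last integral is at most $2J(\tau)$. We conclude by the Cauchy--Schwarz inequality.
\end{proof}

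\begin{lemma}\label{lem:gauss}
For $t\le T$, let $e_1,\dots,e_{d(t)}$ be a growing list of at most $\bar d$ orthonormal vectors, and let $P_t$ be the projection on their span. Let $y^p(t)$ belong to this span. Assume that these objects are determined by the history up to time $t$. Given $I\subset\{1,\dots,M\}$, let $\Q$ be the law corresponding to the fields
\[
\phi_i^p=a_i\cdot y^p\quad(i\in I)\,,\qquad\phi_i^p=h_i^p\quad(i\notin I)\,.
\]
Then $\Q$ can be realized as follows. Draw independent standard Gaussian vectors $g_i\in\R^{\bar d}$ and $\tilde a_i\in\R^M$ for $i\in I$, and $a_i$ for $i\notin I$. Generate the history, without using the $\tilde a_i$, with the fields $\phi_i^p=\sum_lg_{il}\,(e_l\cdot y^p)$ for $i\in I$. Finally set
\begin{equation}\label{eq:rows}
a_i=\sum_{l\le d(T)}g_{il}e_l+(1-P_T)\tilde a_i\,,\qquad i\in I\,.
\end{equation}
\end{lemma}
\begin{proof}
The density of the history with respect to the law with zero field depends on $(a_i)_{i\in I}$ only through the numbers $a_i\cdot e_l$. For each fixed history, \eqref{eq:rows} defines independent standard Gaussian vectors with $a_i\cdot e_l=g_{il}$. The claim follows from Fubini's theorem.
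\end{proof}

\subsubsection*{Embedding of the discrete process}
Set $w':=wN/((1-w)(N-1))$ and $R:=\sqrt n/w'$, so that $\nu\to\kappa$. We call this the \emph{Moran population}. With the field $\phi_i=h_i-\sqrt n\,a_{ii}/N$, the number $R+\phi_i$ is proportional to $f_i$.

If $\max|a_{ij}|\le3\sqrt{\log M}$, then $\|\phi\|_\infty=o(R)$ in all states. The successive events then form the discrete Moran process, and $(t+o(1))N\sqrt n/w$ of them occur by time $t$, locally uniformly in $t$. Replacing $\phi$ by $h$ costs $J(T)=O(n^{-1}\log M)$. By Lemma~\ref{lem:change}, every statement that holds w.h.p.\ for the field $h$ holds for the discrete process, up to a time change that tends locally uniformly to the identity.

\section{The limit equation}

For $\theta,\kappa\ge0$ we set $\varrho:=\theta\delta_0+2\kappa\d v$, so that \eqref{eq:limit} reads
\[
C(t,s)=\int_{[0,t\wedge s]}\exp\Big(\int_v^t\!\!\int_v^sC\Big)\varrho(\mathrm dv)\,.
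\]
We also set $Q(t,s):=\int_0^t\int_0^sC$.

\begin{proposition}\label{prop:eq}
There are $T_*=T_*(\theta,\kappa)\in(0,\infty]$ and a unique locally bounded solution $C$ of \eqref{eq:limit} on $[0,T_*)^2$ with the following properties. It is nonnegative, continuous, symmetric, and nondecreasing in each variable. Moreover:
\begin{enumerate}
\item[(i)] If $\theta+\kappa>0$, then $T_*<\infty$, and $C(t,t)$ and $Q(t,t)$ diverge as $t\uparrow T_*$.
\item[(ii)] The kernel $C(t,s)-2\kappa(t\wedge s)$ is positive semidefinite.
\item[(iii)] Two functions bounded by $B$ that solve \eqref{eq:limit} on $[0,T]^2$ up to errors at most $\delta$ differ by at most $K\delta$. Here $K$ depends only on upper bounds for $B,T,\theta,\kappa$.
\item[(iv)] If $T<T_*$, then for parameters near $(\theta,\kappa)$ the solutions are uniformly bounded on $[0,T]^2$ and Lipschitz continuous in the parameters.
\item[(v)] The solution with parameters $(\theta,0)$ is
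\[
C^0(t,s)=\frac\theta{(1-\theta ts/2)^2}\,.
\]
We have $T_*(\theta,\kappa)\le T_*(\theta,0)=\sqrt{2/\theta}$ and $1\le T_*(0,1)\le1.9$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (iii), the supremum $D(t)$ of the difference over $[0,t]^2$ satisfies $D(t)\le2\delta+K\int_0^tD$, and Gronwall's lemma applies. This also gives uniqueness.

The iterates of the right-hand side of \eqref{eq:limit}, started at $0$, increase to a solution $C$ with values in $[0,\infty]$, which lies below every nonnegative supersolution. They are symmetric and nondecreasing. They satisfy (ii) by induction, because $e^F-1$ is a positive semidefinite kernel whenever $F$ is. Let $T_*:=\sup\{t:C(t,t)<\infty\}$. The equation shows that $C$ is continuous on $[0,T_*)^2$.

Suppose that $C\le B$ on $[0,T)^2$ for some $T\ge0$. Extend $C$ from this square by the constant $\varrho([0,T+1])e^{BT^2+1}$. The extension is a supersolution on a slightly larger square. Hence $T_*>0$, and $C(t,t)$ diverges at $T_*$ if $T_*<\infty$. So does $Q(t,t)$, since $C\le Ke^Q$. To get (iv), apply (iii) up to the first time at which the perturbed solution reaches $C(T,T)+1$.

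The formula for $C^0$ is checked directly, with $Q=-2\log(1-\theta ts/2)$. For $t_0\ge0$, the function $C(t_0+\cdot,t_0+\cdot)$ is a supersolution for the parameters $(\theta+2\kappa t_0,0)$. Thus
\[
T_*\le t_0+\sqrt{2/(\theta+2\kappa t_0)}\,,
\]
which gives the finiteness in (i) and, with $t_0=0$ and $t_0=0.64$, the upper bounds in (v). Finally, for $T<1$, the solution with parameters $(2T,0)$ is a finite supersolution on $[0,T]^2$ for the parameters $(0,1)$.
\end{proof}

\subsubsection*{The effective environment}
Let $G$ be a continuous centered Gaussian process on $[0,T_*)$ with covariance $Q$, and let $Y_t:=\exp(G(t)-Q(t,t)/2)$. Put $\Phi_\theta(x):=(1-e^{-\theta x})/\theta$ and $\Phi_0(x):=x$. For $0<t<T_*$ we define
\begin{equation}\label{eq:Psi}
\Psi_t(z):=\E\,\Phi_\theta\bigg(\Big(\frac1{zY_t}+\kappa\int_0^t\frac{\mathrm dv}{Y_v}\Big)^{-1}\bigg)\,,
\end{equation}
where $z=\infty$ is allowed if $\kappa>0$. The next lemma is the reason why blow-up causes extinction.

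\begin{lemma}\label{lem:sigma}
Let $\kappa>0$. Set $\sigma(t):=\Psi_t(\infty)$ for $0<t<T_*$, and $\sigma(t):=0$ for $t\ge T_*$. Then $\sigma$ is continuous on $(0,\infty)$, and $0<\sigma(t)\le1/(\kappa t)$ for $t<T_*$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $(\int_0^tY^{-1})^{-1}\le t^{-2}\int_0^tY$, whence the upper bound. By dominated convergence, it remains to show that $\int_0^{T_*}Y^{-1}=\infty$ almost surely.

Let $u(t):=Q(t,t)^{1/2}$. Since $C$ is positive semidefinite,
\[
u'(t)=\frac1{u(t)}\int_0^tC(t,s)\d s\le C(t,t)^{1/2}\le Ke^{Q(t,t)/2}\,.
\]
For $j\ge1$, $\mathrm du$ is a probability measure on $I_j:=\{j\le u\le j+1\}$. With $G_j:=\int_{I_j}G\d u$, Jensen's inequality gives $\int_{I_j}Y^{-1}\d t\ge K^{-1}e^{-G_j}$. It suffices to prove that $G_j\le0$ infinitely often. Note that $\E G_j^2\ge j^2$, by monotonicity of $Q$.

On the product of $([0,T_*),\varrho)$ with the probability space of $G$, define
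\[
\zeta_t(v):=\one_{v\le t}\exp\Big(G(t)-G(v)-\tfrac12\operatorname{Var}\big(G(t)-G(v)\big)\Big)\,.
\]
Equation \eqref{eq:limit} says that $\langle\zeta_t,\zeta_s\rangle_{L^2}=C(t,s)$. So the functions $U_j:=\int_{I_j}(\int_0^t\zeta_s\d s)\d u(t)$ satisfy $\langle U_j,U_l\rangle_{L^2}=\E G_jG_l$. They are bounded in $L^1$. Hence $U_l/\|U_l\|_{L^2}$ tends to zero in $L^1$, and therefore weakly in $L^2$.

It follows that the correlation of $G_j$ and $G_l$ tends to zero as $l\to\infty$, for each $j$. Choose a subsequence whose $l$-th term has correlation at most $2^{-l}$ with all the preceding ones. Along it, the frequency of the events $\{G_j\le0\}$ tends to $1/2$ in $L^2$. This proves the claim.
\end{proof}

\section{Approximate equation for the process}\label{sec:approx}

In this section $n$ and $M$ need only satisfy \eqref{eq:nM}. We use the scales
\[
H:=(\log n)^{3/5}\,,\qquad L:=\exp\big((\log n)^{2/3}\big)\,,\qquad\delta:=n^{-1/40}\,.
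\]
For every fixed $K$ we have $e^{KH}\le L$, $L^K=n^{o(1)}$, and $Me^{-H^2/K}\le1/n$.

\subsubsection*{Admissible populations}
A population is \emph{admissible} if $\log N\le L^2$. We consider one or two admissible populations with $\nu_p\to\kappa_p$ and $\theta+\kappa_p>0$, and we fix $T<\min_pT_*(\theta,\kappa_p)$. Let $C^{pq}$ be the solution of \eqref{eq:limit} with parameters $(\vartheta,\nu_p\one_{p=q})$. By Proposition~\ref{prop:eq}, there is a constant $B$ with $C^{pq}\le B^2-1$ on $[0,T]^2$. Define
\begin{equation}\label{eq:tau}
\tau:=T\wedge\inf\big\{t:\ |X^p|>B\ \text{ or }\ \|Z^p\|_\infty>L\ \text{ or }\ \|h^p\|_\infty>H\ \text{ for some }p\big\}\,.
\end{equation}
The truncation is inactive before $\tau$, and $|X^p|\le B+1$ on $[0,\tau]$.

\begin{remark}
Even for $M=n$, the evident Lipschitz bound for the drift in \eqref{eq:SDE} before $\tau$ is of order $L$. Gronwall's lemma on $[0,T]$ then loses a factor $e^{KL}$, which exceeds every power of $n$. We can afford this only when the noise is extremely small, as in Lemma~\ref{lem:tiny} below.
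\end{remark}

\begin{lemma}\label{lem:apriori}
Let $1/n\le\Delta\le1/L$. W.h.p., each population satisfies $\|Z\|_\infty\le L/2$ on $[0,\tau]$, and
\[
|m(t)-m(s)|\le\sqrt\nu\,\Delta^{1/5}\,,\qquad|X(t)-X(s)|\le2\Delta^{1/5}
\]
for all $s,t\le\tau$ with $|t-s|\le\Delta$.
\end{lemma}
\begin{proof}
We have $|\Gamma_i|\le2HT$ on $[0,\tau]$. Stop $W_i$ at $\tau$ or when it reaches $\sqrt L$. By \eqref{eq:W} and \eqref{eq:freedman}, it reaches this level with probability at most $\exp(-L^{1/3})=o(1/M)$. This gives the bound on $Z$.

By the fourth moment inequality, the oscillation of the stopped martingale $m$ on $[j\Delta,(j+2)\Delta]$ exceeds $\sqrt\nu\Delta^{1/5}$ with probability at most $K\Delta^{6/5}$. We sum over the $O(1/\Delta)$ values of $j$. The drift of $X$ contributes at most $2BH\Delta\le\Delta^{1/5}$.
\end{proof}

\subsubsection*{Approximation by a subspace}
Fix an integer $r\in[L^{14},\sqrt n]$ and let $\eta_p:=\sqrt{\nu_p}\,r^{-1/9}$. We build subspaces $V^p_t$, starting from $\{0\}$. Whenever $X^p(t)$ is at distance greater than $\eta_p$ from the current subspace, and the latter has dimension less than $r$, we adjoin $X^p(t)$ to it. Let $y^p(t)$ be the projection of $X^p(t)$ on $V_t^p$. Orthonormalizing all adjoined vectors in order of appearance, we are in the setting of Lemma~\ref{lem:gauss} with $\bar d=2r$.

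\begin{proposition}\label{prop:rank}
Let $x(t)\in\R^M$ be a right-continuous process, determined by the history up to time $t$, which changes only at events and at no more than $n$ deterministic times. W.h.p., $\dim V_\tau^p<r$ for each $p$, and
\[
\|Ax(t)\|_\infty\le4\sqrt r\,|x(t)|\qquad\text{for all }t\le\tau\,.
\]
\end{proposition}
\begin{proof}
Let $\tau_0$ be the first time at which some $V^p$ has dimension $r$, and let $\tau':=\tau\wedge\tau_0$. Then $|X^p-y^p|\le\eta_p$ on $[0,\tau']$.

\emph{Step 1: Control of each row.} Let $\tau_i$ be the first time at which $|P_ta_i|>3\sqrt r$, or $|a_i\cdot\xi|>4\sqrt r|\xi|$ for one of the vectors $\xi=x(t)$, $\xi=X^p(t)-y^p(t)$. Let $\Q$ be given by Lemma~\ref{lem:gauss} with $I=\{i\}$. By \eqref{eq:rows},
\[
|P_ta_i|\le|g_i|\,,\qquad|a_i\cdot\xi|\le|g_i||\xi|+|\tilde a_i\cdot(1-P_T)\xi|\,,
\]
and $\tilde a_i$ is independent of the history. The expected number of vectors $\xi$ that occur up to time $T$ is at most $e^{3L^2}$, by admissibility. Hence
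\[
\Q(\tau_i\le T)\le\Q(|g_i|>3\sqrt r)+2e^{3L^2}e^{-r/2}\le e^{-r/3}\,.
\]
The cost of changing the field is $J(\tau_i\wedge\tau')\le32\,TL\,r^{7/9}=o(r)$. Lemma~\ref{lem:change} gives $\P(\tau_i\le\tau')\le e^{-r/7}=o(1/M)$. So w.h.p.\ $\tau_i>\tau'$ for all $i$. We work on this event and on the event of Lemma~\ref{lem:apriori} with $\Delta:=r^{-2/3}$. It remains to show that $\tau_0>\tau$.

\emph{Step 2: The trajectory is close to a smaller subspace.} Fix $p$ and omit it. The matrix $A':=AP_{\tau'}$ satisfies $\|A'\xi\|_\infty\le3\sqrt r|\xi|$ for all $\xi$. Since $Ay=A'y$ on $[0,\tau']$, we have there
\begin{equation}\label{eq:defect}
\|h-A'X\|_\infty\le7\sqrt r\,\eta\,.
\end{equation}
Consider an interval $[t_j,t_j+\Delta]\cap[0,\tau']$ with $t_j=j\Delta$. Let $\zeta$ solve $\zeta'=\zeta\circ A'\zeta$ with $\zeta(0)=X(t_j)$. Its Taylor coefficients satisfy $(l+1)\zeta_{l+1}=\sum_{l'\le l}\zeta_{l'}\circ A'\zeta_{l-l'}$. By induction,
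\begin{equation}\label{eq:taylor}
|\zeta_l|\le|\zeta_0|\,(3\sqrt r\,|\zeta_0|)^l\,.
\end{equation}
Set $\rho(t):=\exp(-\int_{t_j}^t\bar h)\le2$ and $\hat X(t):=\rho(t)\,\zeta(\int_{t_j}^t\rho)$. Since $\sqrt r\Delta=r^{-1/6}\to0$, this function is well defined and bounded. It solves $\hat X'=\hat X\circ A'\hat X-\bar h\hat X$, whose right-hand side has Lipschitz constant $K\sqrt r$ on bounded sets. By \eqref{eq:SDE}, \eqref{eq:defect}, and Gronwall's lemma,
\[
|X-\hat X|\le K\big(\Delta\sqrt r\,\eta+\sqrt\nu\,r^{-2/15}\big)=o(\eta)\,.
\]
By \eqref{eq:taylor}, $\hat X(t)$ is within $e^{-2L^2}$ of the span of the $\zeta_l$ with $l\le L^2$, while $\eta\ge e^{-L^2}$. Collecting all the intervals, we find that $X([0,\tau'])$ lies within $\eta/4$ of a subspace of dimension $d\le KL^2r^{2/3}\le r/2$.

\emph{Step 3: Comparison of volumes.} Suppose that $r$ vectors have been adjoined to $V^p$ by time $\tau'$. Each is at distance greater than $\eta$ from the span of the previous ones, so their Gram determinant is at least $\eta^{2r}$. The eigenvalues of their Gram matrix are at most $Kr$. By Step~2, the smallest $r-d$ of them have sum at most $r\eta^2/16$. The inequality of arithmetic and geometric means yields
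\[
\eta^{2r}\le(Kr)^d(\eta^2/8)^{r-d}\,.
\]
Therefore $r\le Kd\log(Kr/\eta^2)\le KL^4r^{2/3}$, which contradicts $r\ge L^{14}$.
\end{proof}

Taking $r=\lceil L^{14}\rceil$, we see that every process $x$ as in Proposition~\ref{prop:rank} satisfies w.h.p.
\begin{equation}\label{eq:deloc}
\|Ax(t)\|_\infty\le L^8|x(t)|\qquad\text{for all }t\le\tau\,.
\end{equation}

\subsubsection*{The overlaps}
We can now derive the limit equation up to time $\tau$.

\begin{proposition}\label{prop:overlap}
W.h.p., $|X^p(t)\cdot X^q(s)-C^{pq}(t,s)|\le K\delta$ for all $p,q$ and all $t,s\le\tau$.
\end{proposition}
\begin{proof}
\emph{Step 1: Projection of all the fields.} Use the subspaces above with $r=\lfloor\sqrt n\rfloor$. By Proposition~\ref{prop:rank}, and by \eqref{eq:deloc} with $x=X^p-y^p$, the event
\[
E_0:=\big\{|X^p-y^p|\le n^{-1/20}\ \text{and}\ \|A(X^p-y^p)\|_\infty\le\sqrt{\nu_p}\,n^{-1/20}\ \text{on }[0,\tau],\ \text{for all }p\big\}
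\]
holds w.h.p. Let $\Q$ be given by Lemma~\ref{lem:gauss} with $I=\{1,\dots,M\}$. On $E_0$ we have $J(\tau)\le2Tn^{9/10}$. By Lemma~\ref{lem:change}, for $E\in\F_\tau$,
\begin{equation}\label{eq:transfer}
\Q(E\cap E_0)=O\big(\exp(-n^{0.93})\big)\quad\Longrightarrow\quad\P(E)\to0\,.
\end{equation}
We call a property \emph{overwhelming} if it fails with $\Q$-probability $O(\exp(-n^{0.93}))$.

We realize $\Q$ as in Lemma~\ref{lem:gauss}, and use the filtration generated by all the $g_i$ and the history. Define the stopping time $\hat\tau$ as in \eqref{eq:tau}, with $\|\phi^p\|_\infty>2H$ in place of $\|h^p\|_\infty>H$. On $E_0$ we have $\hat\tau\ge\tau$.

Let $c^p(t)\in\R^{2r}$ be the coordinates of $\int_0^ty^p$ in the list $(e_l)$, and let $\gamma^p(t):=\int_0^t\bar\phi^p$. Omitting $p$, we have on $[0,\hat\tau]$
\[
\Gamma_i=g_i\cdot c-\gamma\,,\qquad|c|\le BT\,,\qquad|g_i\cdot c|\le2HT\,,\qquad|\gamma|\le2HT\,.
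\]
In particular $W_i\le L^2$ and $\frac1n\sum_iW_i\le L$. By \eqref{eq:rates} and \eqref{eq:W},
\begin{equation}\label{eq:bracket}
\mathrm d\langle W_i\rangle=\big(1+O(n^{-1/3})\big)\,2\nu W_ie^{-\Gamma_i}\d t\,.
\end{equation}

\emph{Step 2: Uniform concentration.} Call an adapted process \emph{tame} if, before $\hat\tau$, any possible event of population $p$ would change it by at most $L^K/N_p$. Its compensated sum of jumps, stopped at $\hat\tau$, has jumps and quadratic variation at most $L^K/n$, since $R_p/N_p\le1/n$. By \eqref{eq:freedman}, this martingale exceeds $\delta$ in absolute value with probability at most $\exp(-n^{0.94})$. By Hoeffding's inequality, the same bound holds for the deviation of an average of $M$ independent variables bounded by $L^K$. Consequently, the simultaneous validity of $O(\exp(n^{0.7}))$ such bounds is overwhelming. So is the bound $\max_i|g_i|\le n$.

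Let $\mathcal N$ be an $n^{-2}$-net of the ball $\{|c|\le3BT\}\subset\R^{2r}$, with at most $\exp(n^{0.55})$ points. For $c$ in this ball put
\[
\omega_i(c):=\exp\big(\min\{g_i\cdot c,6HT\}\big)\le L\,.
\]
Its mean is $e^{|c|^2/2}+O(\delta)$. For $c\in\mathcal N$ and $t,s\in n^{-1}\mathbb N\cap[0,T]$, the processes
\[
v\mapsto\frac1n\sum_i\omega_i(c)W_i^p(v)\,,\qquad v\mapsto\frac1n\sum_i\omega_i(c)W_i^p(v\wedge t)W_i^q(v\wedge s)
\]
are tame. Their initial values are $\frac1M\sum_i\omega_i(c)$ and $\frac\vartheta M\sum_i\omega_i(c)$. The first is a martingale. The compensator of the second is given by \eqref{eq:bracket} if $p=q$, and vanishes otherwise. Hence the following estimates are overwhelming:
\begin{align}
\frac1n\sum_i\omega_i(c)W_i^p(v)&=e^{|c|^2/2}+O(\delta)\,,\label{eq:first}\\
\frac1n\sum_i\omega_i(c)W_i^p(t)W_i^q(s)&=\vartheta e^{|c|^2/2}+2\nu_p\one_{p=q}\int_0^{t\wedge s}\frac1n\sum_i\omega_i(c)W_i^pe^{-\Gamma_i^p}\d v+O(\delta)\,,\label{eq:second}
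\end{align}
for all $v\le\hat\tau$, all grid times $t,s\le\hat\tau$, and all $c\in\mathcal N$. They extend to the whole ball, because $|\omega_i(c)-\omega_i(c')|\le Ln|c-c'|$. We may therefore choose $c$ depending on the trajectory.

\emph{Step 3: Closing the equation.} For the choices of $c$ below, $\omega_i(c)=e^{g_i\cdot c}$. Taking $c=c^p(v)$ in \eqref{eq:first} and using $\sum_iZ_i=n$, we get
\begin{equation}\label{eq:gamma}
\gamma^p(v)=\tfrac12|c^p(v)|^2+O(\delta)\,.
\end{equation}
Next take $c=c^p(t)+c^q(s)$ in \eqref{eq:second}. The left-hand side equals $e^{\gamma^p(t)+\gamma^q(s)}X^p(t)\cdot X^q(s)$. By \eqref{eq:first} with $c-c^p(v)$ in place of $c$, the integrand equals
\[
\exp\big(\tfrac12|c^p(v)|^2+\tfrac12|c-c^p(v)|^2\big)+O(\delta)\,.
\]
Dividing by $e^{\gamma^p(t)+\gamma^q(s)}$ and expanding the squares, we obtain
\[
X^p(t)\cdot X^q(s)=\vartheta e^{c^p(t)\cdot c^q(s)}+2\nu_p\one_{p=q}\int_0^{t\wedge s}e^{(c^p(t)-c^p(v))\cdot(c^p(s)-c^p(v))}\d v+O(\delta)\,.
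\]
The exponents are double integrals of $y^p\cdot y^q$, in which we may replace $y$ by $X$ on $E_0$. Thus $X^p(t)\cdot X^q(s)$ solves the equation of $C^{pq}$, up to $O(\delta)$, at grid times $t,s\le\tau$. By \eqref{eq:transfer} this holds w.h.p.\ under $\P$. It extends to all $t,s\le\tau$ by Lemma~\ref{lem:apriori} with $\Delta=1/n$. Proposition~\ref{prop:eq}(iii) concludes the proof.
\end{proof}

\section{Large population limit and mass extinction}

We first remove the stopping time.

\begin{proposition}\label{prop:nostop}
In the setting of Section~\ref{sec:approx}, $\tau=T$ w.h.p.
\end{proposition}
\begin{proof}
If $\tau<T$, one of the three inequalities in \eqref{eq:tau} holds at $\tau$. Proposition~\ref{prop:overlap} and Lemma~\ref{lem:apriori} exclude the first two, so we only have to bound the fields. The stopping time of a pair is the minimum of the individual ones, so it suffices to treat one population. Passing to subsequences, we distinguish two cases.

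\emph{Case 1: $\nu\ge L^{-20}$.} We show that w.h.p.\ $\|h\|_\infty\le H/2$ on $[0,\tau]$. Let $\Delta:=L^{-100}$, $t_j:=j\Delta$, and $\ell:=\lfloor T/\Delta\rfloor$. By Lemma~\ref{lem:apriori} and \eqref{eq:deloc}, w.h.p.
\begin{equation}\label{eq:osc}
\|h(t)-h(t_j)\|_\infty\le2L^{-12}\qquad\text{for }t\in[t_j,t_{j+1})\,,\ t\le\tau\,.
\end{equation}
Let $E_1\in\F_\tau$ be the event on which \eqref{eq:osc} and the conclusion of Proposition~\ref{prop:overlap} hold. The entries of $h(0)$ are Gaussian with variance $\vartheta\le1$. It is therefore enough to prove that $\P(E^i)=o(1/M)$ uniformly in $i$, where
\[
E^i:=E_1\cap\{|h_i(t_j)|>H/4\text{ for some }j\ge1\text{ with }t_j\le\tau\}\,.
\]

Set $y:=0$ on $[0,t_1)$ and $y:=X(t_j)$ on $[t_j,t_{j+1})$ for $j\ge1$. Let $(e_j)$ be the Gram--Schmidt orthonormalization of $X(t_1),X(t_2),\dots$, and let $\Q$ be given by Lemma~\ref{lem:gauss} with $I=\{i\}$ and $\bar d=\ell$. On $E_1$,
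\[
J(\tau)\le L^{21}\big(\Delta H^2+4TL^{-24}\big)\le1\,.
\]

Consider the deterministic matrix $\Sigma:=(C^{11}(t_j,t_l))_{1\le j,l\le\ell}$. The inverse of the matrix $(j\wedge l)$ is tridiagonal, with norm at most $4$. By Proposition~\ref{prop:eq}(ii), the eigenvalues of $\Sigma$ are thus at least $\nu\Delta/2\ge L^{-121}$. Write $\Sigma=DD^\top$, with $D$ lower triangular with positive diagonal, and define vectors $\xi_l$ by
\[
X(t_j)=\sum_{l\le j}D_{jl}\,\xi_l\,.
\]
On $E_1$, the Gram matrix of the $\xi_l$ with $t_l\le\tau$ is within $L^K\delta\le n^{-1/50}$ of the identity in operator norm. Their orthonormalization is $(e_l)$, so $|\xi_l-e_l|\le Kn^{-1/50}$. The vector $\xi_l-e_l$ belongs to the span of $e_1,\dots,e_l$, and $\sum_lD_{jl}^2\le B^2$. By \eqref{eq:rows}, on $E_1$ and for $t_j\le\tau$,
\[
\Big|h_i(t_j)-\sum_{l\le j}D_{jl}\,g_{il}\Big|\le K\sqrt\ell\,n^{-1/50}|g_i|\,.
\]
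The right-hand side is $o(1)$ unless $|g_i|>L^{51}$, which has probability at most $e^{-L}$. The sum is a centered Gaussian variable of variance at most $B^2$. Hence $\Q(E^i)\le2\ell e^{-H^2/K}+e^{-L}$, and Lemma~\ref{lem:change} gives $\P(E^i)=o(1/M)$.

\emph{Case 2: $\nu<L^{-20}$.} Give the population the index $1$, and add a second one with
\[
N_2:=M\lceil n^2\rceil\,,\qquad R_2:=L^{-20}N_2/n\,.
\]
It is admissible and $\nu_2=L^{-20}$, so that $\kappa_1=\kappa_2=0$. By Case~1, w.h.p.\ $\|h^2\|_\infty\le H/2$ on $[0,T]$. Let $\tau$ now refer to the pair. By Propositions~\ref{prop:overlap} and~\ref{prop:eq}(iv), w.h.p., for all $t\le\tau$,
\[
|X^1(t)-X^2(t)|^2=(C^{11}+C^{22}-2C^{12})(t,t)+O(\delta)=O(L^{-20})\,.
\]
Then \eqref{eq:deloc} with $x=X^1-X^2$ gives $\|h^1-h^2\|_\infty=O(L^{-2})$ on $[0,\tau]$. Both fields are thus smaller than $H$ at time $\tau$, and $\tau=T$.
\end{proof}

Next we identify the distribution of abundances.

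\begin{proposition}\label{prop:laplace}
Consider an admissible population with $\nu\to\kappa$ and $\theta+\kappa>0$, and let $0<t<T_*$. Let $z_k\in(0,L^2]$ converge to $z\in(0,\infty]$, with $z<\infty$ if $\kappa=0$. Then $\Psi[\lambda(t)](z_k)\to\Psi_t(z)$.
\end{proposition}
\begin{proof}
Fix $T\in(t,T_*)$, and use $\Q$ and the notation of the proof of Proposition~\ref{prop:overlap}. Divide $[0,t]$ into $\lceil n^{1/10}\rceil$ equal intervals. There are at most $\exp(n^{0.7})$ functions $\hat c\colon[0,t]\to\mathcal N$ that are constant on each of them. For each such function, let $\hat\Gamma_i$ be the truncation of $g_i\cdot\hat c-|\hat c|^2/2$ to $[-3HT,3HT]$, and set
\[
\psi_i(v):=\Big(\frac{e^{-\hat\Gamma_i(t)}}{z_k}+\nu\int_v^te^{-\hat\Gamma_i}\Big)^{-1}\le L^3\,,\qquad F(v):=\frac1n\sum_i\big(1-e^{-\psi_i(v)W_i(v)}\big)\,.
\]
The process $F$ is tame. Its initial value $\frac1M\sum_i\Phi_\vartheta(\psi_i(0))$ is an average of independent variables bounded by $L^3$; call its mean $\Xi_k(\hat c)$. It is overwhelming that, for all $\hat c$, both the martingale part of $F$ and $F(0)-\Xi_k(\hat c)$ are at most $\delta$ in absolute value.

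We have $\psi_i'=\nu\psi_i^2e^{-\hat\Gamma_i}$, and the jumps of $\psi_iW_i$ are $O(n^{-1/3})$. By Taylor's formula and \eqref{eq:bracket}, the drift of $F$ before $\hat\tau$ is
\begin{equation}\label{eq:drift}
\frac\nu n\sum_i\psi_i^2W_ie^{-\psi_iW_i}\Big(e^{-\hat\Gamma_i}-\big(1+O(n^{-1/3})\big)e^{-\Gamma_i}\Big)\,.
\end{equation}

On $\{\hat\tau\ge t\}$, choose the $\hat c$ whose value on each interval is a point of $\mathcal N$ nearest to the value of $c$ at its left endpoint. The functions $g_i\cdot c(v)$ are $2H$-Lipschitz. By \eqref{eq:gamma} and $\max_i|g_i|\le n$, we get $\hat\Gamma_i=\Gamma_i+O(\delta)$ uniformly. So \eqref{eq:drift} is $O(L^K\delta)$, and $F(t)=\Psi[\lambda(t)](z_k)+O(L^K\delta)$. By \eqref{eq:transfer} and Proposition~\ref{prop:nostop}, under $\P$,
\[
\Psi[\lambda(t)](z_k)-\Xi_k(\hat c)\to0\,.
\]

By Proposition~\ref{prop:overlap}, $\hat c(v)\cdot\hat c(v')\to Q(v,v')$ uniformly. It remains to check that $\Xi_k(\hat c)\to\Psi_t(z)$ along every deterministic sequence $\hat c$ with this property. The finite-dimensional distributions of $e^{\hat\Gamma_1}$ then converge to those of $Y$. Since $Q$ is continuous, Riemann sums approximate $\int_0^te^{-\hat\Gamma_1}$ in $L^1$, with an error that vanishes as $k\to\infty$ and then the mesh tends to zero. Hence $\psi_1(0)$ converges in law to the argument of $\Phi_\theta$ in \eqref{eq:Psi}. Finally,
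\[
\Phi_\vartheta(\psi_1(0))\le\psi_1(0)\le\min\Big\{z_ke^{\hat\Gamma_1(t)},\ \frac1{\nu t^2}\int_0^te^{\hat\Gamma_1}\Big\}
\]
is bounded in $L^2$, so the expectations converge.
\end{proof}

The following lemma covers non-admissible Moran populations, as well as the replicator dynamics.

\begin{lemma}\label{lem:tiny}
Assume \eqref{eq:nM} with $\theta>0$, and let $T<\sqrt{2/\theta}$. Let $X^*$ be the admissible population with $N^*=M\lfloor e^{L^2}/M\rfloor$ and $R^*=\sqrt n$. Let $X$ be either $\sqrt n\,\mu^k$ or a population with $\nu\le e^{-L^2/K}$. Then w.h.p.\ $|X-X^*|\le1/n$ on $[0,T]$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:nostop}, w.h.p.\ $|X^*|\le B$, $\|X^*\|_\infty\le L/\sqrt n$, and $\|h^*\|_\infty\le H$ on $[0,T)$. Also $\|A\|_{\rm op}\le K\sqrt n$. As long as $|X-X^*|\le1/n$, we have
\[
|h-h^*|\le K\sqrt n\,|X-X^*|\le1\,,\qquad|\bar h-\bar h^*|\le K|X-X^*|\,,
\]
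because $\bar h=n^{-1/2}X\cdot AX$. The two drifts in \eqref{eq:SDE} then differ by at most $KL|X-X^*|$. By Doob's inequality, the martingales are w.h.p.\ bounded by $e^{-L^2/K}$. Gronwall's lemma gives $|X-X^*|\le2e^{KL}e^{-L^2/K}<1/n$, up to and including the first time at which the distance would exceed $1/n$. So there is no such time.
\end{proof}

We can now prove the two main theorems on the discrete process.

\begin{theorem}\label{thm:main}
Consider the Moran process with independent standard Gaussian payoffs, and assume \eqref{eq:scaling} and \eqref{eq:assumptions}. Let $C$ and $T_*<\infty$ be given by Proposition~\ref{prop:eq}. Then, for every $T<T_*$,
\[
\sup_{t,s\le T}\big|\,n\,\lambda^k(t)\cdot\lambda^k(s)-C(t,s)\big|\to0\,.
\]
Moreover, $\Psi[\lambda^k(t)](z)\to\Psi_t(z)$ for all $0<t<T_*$ and $0<z<\infty$.
\end{theorem}
\begin{proof}
We argue along subsequences. If the Moran population is admissible, both limits hold for it by Propositions~\ref{prop:overlap}, \ref{prop:nostop}, and~\ref{prop:laplace}.

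If it is not, then $Nw\ge e^{\e L^2}$. This forces $n=M$, $(\theta,\kappa)=(1,0)$, and $\nu\le e^{-\e L^2/2}$. Both limits hold for the population $X^*$ of Lemma~\ref{lem:tiny}, and pass to the Moran population by that lemma and \eqref{eq:PsiLip}.

Since $C$ is continuous, the first limit implies that $|X(t+o(1))-X(t)|\to0$ locally uniformly on $[0,T_*)$. Together with \eqref{eq:PsiLip}, this removes the time change of Section~\ref{sec:process}.
\end{proof}

\begin{theorem}\label{thm:extinction}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\kappa>0$. Then, for every $t>0$, the number of surviving strategies satisfies
\[
\frac{S^k(t)}n\to\sigma(t)=\begin{cases}\displaystyle\E\,\Phi_\theta\bigg(\Big(\kappa\int_0^t\frac{\mathrm dv}{Y_v}\Big)^{-1}\bigg)>0&\text{if }t<T_*\,,\\[2ex]0&\text{if }t\ge T_*\,.\end{cases}
\]
\end{theorem}
\begin{proof}
The number of survivors is nonincreasing, and $\sigma$ is continuous by Lemma~\ref{lem:sigma}. It therefore suffices to treat the number $S(t)$ of survivors in the Moran population, for $t<T<T_*$. This population is admissible, because $N^\e\le Nw\le Kn^{3/2}$. By Proposition~\ref{prop:laplace},
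\begin{equation}\label{eq:lower}
S(t)/n\ge\Psi[\lambda(t)](L^2)\to\sigma(t)\,.
\end{equation}

For the converse, fix $s\in(0,t)$, let $s':=s+1/L$, and put $u(v):=(1+R(s'-v)/4)^{-1}$ on $[s,s']$. Then $u'=Ru^2/4$ and $u\ge2L/R$. Write $N_i:=N\lambda_i$. Before $\tau$, the drift of $(1-u)^{N_i}$ is
\[
N_i(1-u)^{N_i-1}\big(\beta_i^+u^2-(\beta_i^+-\beta_i^-)u-u'\big)\ge0\,,
\]
because $\beta_i^+\ge R/2$ and $|\beta_i^+-\beta_i^-|\le2H$. Since $u(s')=1$ and $u(s)\le4L/R$, optional stopping gives
\[
\P\big(N_i(s')>0,\ \tau=T\mid\F_s\big)\le\min\{1,4LZ_i(s)/\nu\}\le\frac{1-e^{-L^2Z_i(s)}}{1-e^{-\nu L/4}}\,.
\]
The last inequality follows from concavity. Summing over $i$, we get
\[
\E\big[\one_{\tau=T}\,S(t)/n\mid\F_s\big]\le(1+o(1))\,\Psi[\lambda(s)](L^2)\to\sigma(s)\,.
\]
Thus there are events $E_k$, holding w.h.p., such that $\limsup_k\E[\one_{E_k}S(t)/n]\le\sigma(s)$. Together with \eqref{eq:lower}, this yields
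\[
\limsup_k\E\big[\one_{E_k}|S(t)/n-\sigma(t)|\big]\le\sigma(s)-\sigma(t)\,.
\]
We conclude by letting $s\uparrow t$.
\end{proof}

\section{Comparison with the replicator dynamics}\label{sec:replicator}

We first describe the deterministic dynamics on its own.

\begin{theorem}\label{thm:replicator}
Let $A$ have independent standard Gaussian entries, let $\mu$ solve $\dot\mu=\sqrt M\,b(\mu)$ with $\mu_i(0)=1/M$, and let $M\to\infty$.
\begin{enumerate}
\item[(i)] Locally uniformly in $t,s\in[0,\sqrt2)$, we have $M\mu(t)\cdot\mu(s)\to(1-ts/2)^{-2}$.
\item[(ii)] For $0<t<\sqrt2$, the empirical law of the $M\mu_i(t)$ converges weakly to the lognormal law with mean one whose logarithm has variance $-2\log(1-t^2/2)$.
\item[(iii)] For each fixed $t\ge\sqrt2$ and $\alpha\in(0,1)$, w.h.p.\ some set of at most $\alpha M$ strategies has mass at least $1-2\alpha$ under $\mu(t)$.
\end{enumerate}
\end{theorem}
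\begin{proof}
Apply Lemma~\ref{lem:tiny} with $n=M$. Propositions~\ref{prop:overlap} and~\ref{prop:nostop} give (i). Proposition~\ref{prop:laplace} and \eqref{eq:PsiLip} give the convergence of the Laplace transforms in (ii).

For (iii), note that $\mu_i(t)$ is proportional to $e^{a_i\cdot U(t)}$, where $U(t):=\sqrt M\int_0^t\mu$. The entries of $U$ are nonnegative and nondecreasing, and $|U(T)|^2\to-2\log(1-T^2/2)$ for $T<\sqrt2$. Hence $|U(t)|\to\infty$, whereas $\|U(t)\|_1=t\sqrt M$. For some deterministic $\e_M\to0$, the vector $\xi:=U(t)/|U(t)|$ thus belongs w.h.p.\ to
\[
\mathcal D:=\{x\in\R^M:\ |x|=1\,,\ \|x\|_1\le\e_M\sqrt M\}\,.
\]
Let $\chi$ be $1$-Lipschitz and let $g\in\R^M$ be standard Gaussian. By symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{LedTal}, for every $\beta>0$,
\begin{align*}
\E\sup_{x\in\mathcal D}\Big|\frac1M\sum_i\chi(a_i\cdot x)-\E\chi(g_1)\Big|&\le\frac4{\sqrt M}\,\E\sup_{x\in\mathcal D}|g\cdot x|\\
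&\le4\beta\e_M+4\big(\E[g_1^2\one_{|g_1|>\beta}]\big)^{1/2}\,.
\end{align*}
The last step separates the entries of $g$ of size at most $\beta$ from the others. It follows that the empirical law of the $a_i\cdot\xi$ converges to the standard Gaussian law, weakly and hence in the Kolmogorov distance.

If $\alpha\le M\mu_i(t)\le1/\alpha$, then $a_i\cdot\xi$ lies in an interval, independent of $i$, of length $2\log(1/\alpha)/|U(t)|\to0$. So there are $o(M)$ such strategies, and their mass is $o(1)$. Those with $M\mu_i(t)<\alpha$ have mass at most $\alpha$. At most $\alpha M$ strategies remain.
\end{proof}

We finally determine when this dynamics describes the Moran process.

\begin{theorem}\label{thm:threshold}
Under the assumptions of Theorem~\ref{thm:main}, let $0<T<T_*$. Then, uniformly in $t\le T$,
\begin{equation}\label{eq:error}
n\,|\lambda^k(t)-\mu^k(t)|^2\to C(t,t)-\frac\theta{(1-\theta t^2/2)^2}\,.
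\end{equation}
Moreover, $\sup_{t\le T}\|\lambda^k(t)-\mu^k(t)\|_1\to0$ if and only if $Nw/M^{3/2}\to\infty$.
\end{theorem}
\begin{proof}
Suppose that $\theta>0$. By Lemma~\ref{lem:tiny}, we may replace $\sqrt n\,\mu^k$ by $X^*$. If the Moran population $X$ is not admissible, the same lemma gives \eqref{eq:error}, with limit zero. Otherwise, Propositions~\ref{prop:overlap} and~\ref{prop:nostop}, applied to the pair $(X,X^*)$, give
\[
|X(t)|^2\to C(t,t)\,,\qquad|X^*(t)|^2\to C^0(t,t)\,,\qquad X(t)\cdot X^*(t)\to C^0(t,t)\,,
\]
and \eqref{eq:error} follows. If $\theta=0$, then $\mu^k(t)=\mu(\sqrt\vartheta\,t)$ with $\mu$ as in Theorem~\ref{thm:replicator}. So $n|\mu^k(t)|^2\to0$ uniformly, and \eqref{eq:error} follows from Theorem~\ref{thm:main}.

The condition $Nw/M^{3/2}\to\infty$ is equivalent to $\kappa=0$. In that case $n=M$ and $C=C^0$, so \eqref{eq:error} and the Cauchy--Schwarz inequality give convergence in $\ell^1$.

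Let now $\kappa>0$ and $0<t\le T$, and read $1/\theta$ as $\infty$ if $\theta=0$. For every $z$,
\[
\Psi[\lambda^k(t)](z)\to\Psi_t(z)\le\sigma(t)<1/\theta\,.
\]
On the other hand, $\Psi[\mu^k(t)](z)\to\Psi_t^0(z)$, where $\Psi^0_t$ is given by \eqref{eq:Psi} with parameters $(\theta,0)$. For $\theta>0$ this follows from Lemma~\ref{lem:tiny} and Proposition~\ref{prop:laplace}. For $\theta=0$ it follows from $n|\mu^k(t)|^2\to0$, since then $\Psi_t^0(z)=z$. In both cases $\Psi_t^0(z)\to1/\theta$ as $z\to\infty$. Fix $z$ with $\Psi_t^0(z)>\sigma(t)$. By \eqref{eq:PsiLip}, w.h.p.
\[
\|\lambda^k(t)-\mu^k(t)\|_1\ge\frac{\Psi_t^0(z)-\sigma(t)}{2z}>0\,.\qedhere
\]
\end{proof}

\end{document}
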